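# Instance-Optimal Blackwell Approachability via Local Polynomial Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackwell's theorem bounds the cumulative distance to an approachable convex target by $O(\sqrt n)$, but does not identify the best rate for a given instance. We determine the optimal rate, up to arbitrarily small powers of $n$, for every convex target in every semialgebraic game. This class includes finite games, bilinear games on semialgebraic action sets, and online learning with polynomial losses. For each $k$, the minimax running violation agrees within a factor $O(n^{3/k})$ with a one-round optimization over polynomials of degree $k$. For approachable semialgebraic targets, the optimal exponent therefore exists and can be computed to any accuracy. We also show that the rate is then either $\Theta(\sqrt n)$ or polynomially smaller. For finite games, we give an explicit necessary and sufficient condition for slow approachability of an arbitrary closed convex set.

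## 1 Introduction

Many online learning problems ask a player to keep the average of vector payoffs close to a convex set. Examples include regret minimization, calibration, and learning under long-term constraints. Blackwell (1956) characterized when this is possible and gave a strategy whose distance after $n$ rounds is $O(1/\sqrt n)$.

This guarantee is often loose. Mannor and Perchet (2013) showed that some targets are *fast*, with rate $1/n$, while others are *slow*, with rate $1/\sqrt n$. The general question is to determine, for a given game and target $\mathcal C$, the growth of

$$
W_n=\inf_{\text{player}}\ \sup_{\text{Nature}}\ \mathbb E\max_{t\le n}\ t\cdot\operatorname{dist}(\bar u_t,\mathcal C),
$$

where $\bar u_t$ is the average payoff. Dynamic programming gives each $W_n$, but says little about its growth. It does not even show that $\log(1+W_n)/\log n$ converges.

Our approach is a local-to-global principle. Nature can force a large violation if some function has positive drift on one ellipsoidal region. We prove a converse: if no polynomial of bounded degree has this property, then a single convex regularizer protects the player everywhere. The regularizer is built by repeatedly adding curvature at the dual vectors where the previous one fails.

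Our contributions are as follows:

- We characterize $W_n$ within a factor $O(n^{3/k})$, for any $k$. Action sets may be continuous, and the convex target needs no smoothness or polyhedral structure.
- For semialgebraic targets, we prove that the optimal exponent exists and is computable to any accuracy. We also prove a polynomial gap below Blackwell's rate.
- For finite games, we characterize slow approachability of every closed convex set. We also show that a uniform $O(n^\beta)$ bound for the half-spaces containing the target yields $O(n^{1/(3-2\beta)})$ for the target. This exponent is attained for infinitely many $\beta$, including $\beta=0$.

**Table 1.** Results on approachability rates.

| Work | Result |
|---|---|
| Blackwell (1956) | $O(\sqrt n)$ for every approachable convex target |
| Mannor and Perchet (2013) | Geometric conditions for fast and slow targets |
| Dann et al. (2024) | Rate-preserving reduction to improper $\phi$-regret |
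| **This paper** | Optimal exponent of every semialgebraic instance; exact criterion for slowness in finite games |

## 2 Related Work

**Rates of approachability.** The closest work is that of Mannor and Perchet (2013), which concerns the two extreme rates. Potential-based and regularized strategies were developed by Hart and Mas-Colell (2001), Abernethy, Bartlett and Hazan (2011), and Shimkin (2016). Dann et al. (2024) show that the usual reduction to regret minimization can lose the optimal rate, and discuss the difficulty of matching the rate of a given instance. For regret, Abernethy et al. (2009) give geometric conditions for logarithmic and square-root rates, and Srebro, Sridharan and Tewari (2011) establish near-optimality of mirror descent for a general class of convex problems. Our strategy has the standard regularized form. The new parts are the regularizer and its matching lower bound.

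**Drift analysis and parametrization.** Our drift estimates are standard martingale arguments in the style of Hajek (1982). Covering semialgebraic sets by polylogarithmically many analytic charts is due to Yomdin (2008) and Binyamini and Novikov (2019). We need charts that are also gradients of convex functions. To construct them we use regular projections (Mostowski, 1985) and Bernstein-type inequalities for algebraic functions (Roytwarf and Yomdin, 1997), and we prove the forms we need.

## 3 Problem Formulation

### 3.1 Game Model

Start from $Z_0=0\in\mathbb R^m$. In round $t$:

1. **Action.** The player chooses $a_t\in A$.
2. **Response.** Nature observes $a_t$ and chooses $b_t\in B$.
3. **Payoff.** A vector $g_t$ is drawn from a known distribution $\nu(a_t,b_t)$ and revealed, and $Z_t=Z_{t-1}+g_t$.

**Assumption 3.1 (Semialgebraic Game).** The sets $A,B$ are semialgebraic and payoffs are bounded. Each $\nu(a,b)$ has a bounded number of atoms, whose locations and probabilities are semialgebraic functions of $(a,b)$.

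Strategies are functions of the history. In a *finite game*, $a_t$ is a distribution over rows, $b_t$ is a column, and $g_t$ is the realized entry of a payoff matrix. In a *deterministic game*, each $\nu(a,b)$ is a point mass.

### 3.2 Targets and Minimax Violation

**Definition 3.2 (Minimax Violation).** A target is described by a compact convex set $\Lambda\ni0$, scaled so that $|\langle\lambda,g\rangle|\le1$ for all $\lambda\in\Lambda$ and all payoffs $g$. Put

$$
D(z)=\max_{\lambda\in\Lambda}\langle\lambda,z\rangle,\qquad
W_n=\inf\sup\mathbb E\max_{t\le n}D(Z_t),\qquad
V_n=\inf\sup\mathbb E\,D(Z_n).
$$

Up to scaling, this covers the following problems.

- **Distance to a closed convex set $\mathcal C$.** For payoffs $|u|\le G$, take $g=(u,-1)$ and $\Lambda=\{(\mu,r):|\mu|\le1,\ \sup_{c\in\mathcal C}\langle\mu,c\rangle\le r\le G\}$. Then $D(Z_t)=t\operatorname{dist}(\bar u_t,\mathcal C)$.
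- **Bi-affine constraints**, as in Dann et al. (2024). Take $g=(a,1)\otimes(b,1)$, and let $\Lambda$ be the convex hull of the constraints and $0$.
- **Regret with a polynomial loss** $\ell(a,b)=\langle v(a),w(b)\rangle$ on compact sets. Take $g=(\ell(a,b),w(b))$, and let $\Lambda$ be the convex hull of $0$ and the points $(1,-v(a))$. Then $D$ is the positive part of the regret.

Always $V_n\le W_n$. In a deterministic game where Nature has a zero-payoff move, the two are equal. The target is *approachable* if $\inf_a\sup_b\mathbb E\langle\lambda,g\rangle\le0$ for all $\lambda\in\Lambda$.

### 3.3 Local Certificates

Write $B_r$ for the closed real Euclidean ball of radius $r$. For a function $\Psi$ and $\theta>0$, define the drift

$$
\mathcal D_\theta\Psi(z)=\inf_a\sup_b\mathbb E\big[\Delta+\theta\Delta^2\big],\qquad \Delta=\Psi(z+g)-\Psi(z).
$$

**Definition 3.3 (Certificate).** A certificate of size $M\ge1$ for horizon $n$ consists of a possibly degenerate ellipsoid $\lambda_0+LB_1\subseteq\Lambda$ and a $C^1$ *profile* $\varphi$ on $B_2$. We require $\varphi(0)=0$, $|\nabla\varphi|\le1/2$, and that

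$$
\Psi(z)=\langle\lambda_0,z\rangle+M\varphi(L^\top z/M)
$$

satisfies $\mathcal D_{1/M}\Psi(z)>M/n$ whenever $|L^\top z|\le M$. Let $\Gamma_k(n)$ be the supremum of $1$ and the sizes of certificates whose profile is a polynomial of degree at most $k$.

The optimization defining $\Gamma_k(n)$ involves one round of play. Its number of variables does not depend on $n$.

## 4 Regularized Potential Strategy

> **Algorithm 1**
>
> **Input:** horizon $n$; compact convex $\Lambda'\subseteq\Lambda$; continuous convex $R$ on $\Lambda'$; $\theta\in(0,1]$.
>
> Define $\Phi(z)=\max_{\lambda\in\Lambda'}\{\langle\lambda,z\rangle-R(\lambda)\}$.
>
> In round $t$, play an action attaining $\mathcal D_\theta\Phi(Z_{t-1})$ to within $1/n$.

If $\lambda$ is a maximizer at $z$, the increment of $\Phi$ is $\langle\lambda,g\rangle$ plus a nonnegative remainder. Curvature of $R$ reduces this remainder, but increases $\operatorname{osc}R=\max R-\min R$. A good regularizer therefore has large curvature only at the points, and in the directions, where the game requires it.

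## 5 Theoretical Guarantees

We start with two drift estimates, then state the geometric lemma that connects them. All proofs are in Appendix A.

**Lemma 5.1 (Potential Bound).** If $\mathcal D_\theta\Phi\le\delta$ everywhere, with $\delta\ge0$, then Algorithm 1 guarantees

$$
\mathbb E\max_{t\le n}\max_{\lambda\in\Lambda'}\langle\lambda,Z_t\rangle\le\operatorname{osc}R+n\delta+1/\theta+1.
$$

For an approachable target, $\Lambda'=\Lambda$, $R=\sqrt n|\lambda|^2$ and $\theta=1/\sqrt n$ recover $W_n=O(\sqrt n)$.

**Lemma 5.2 (Certificate Bound).** A certificate of size $M$ implies $1+W_n\ge M/40$.

### 5.1 From Local to Global

Let $\mathbb B$ be the open unit ball of $\mathbb C^m$. A holomorphic function $f$ has *degree at most $d$* if $Q(z,f(z))\equiv0$ for some nonzero polynomial $Q$ of degree at most $d$.

**Definition 5.3 (Chart).** A chart is a holomorphic function $\psi$ on $\mathbb B$, real at real points, with $\psi(0)=0$, such that for all real $z\in\mathbb B$ and real $w$,

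$$
\nabla^2\psi(z)\succ0,\qquad |\nabla^3\psi(z)[w,w,w]|\le|w|\;w^\top\nabla^2\psi(z)w. \tag{1}
$$

Integrating (1) shows that, for $|z|\le1/2$ and $|w|\le1/4$,

$$
\tfrac14w^\top\nabla^2\psi(z)w\le\psi(z+w)-\psi(z)-\langle\nabla\psi(z),w\rangle\le w^\top\nabla^2\psi(z)w. \tag{2}
$$

**Lemma 5.4 (Gradient Covering).** For all $m,d$ there is $d'$ with the following property. Let $P\ne0$ be a real polynomial of degree at most $d$, and let $r,\eta\in(0,1/2)$. There are $O_{m,d,r}(\log^m(1/\eta))$ charts of degree at most $d'$ such that:

1. each $P\circ\nabla\psi$ has no zero in $\mathbb B$;
2. the sets $\nabla\psi(B_r)$ cover $B_1$, except for a set of volume at most $\eta$.

**Proposition 5.5 (Certificate or Regularizer).** Fix the game and $\varepsilon\in(0,1)$. There are $d,C,n_0$ such that, for every target, $n\ge n_0$ and $M\ge2$, at least one of the following holds.

(i) There is a certificate of size $M$ with profile $\varphi(u)=(\psi(z_1+cu)-\psi(z_1))/c$. Here $\psi$ is a chart of degree at most $d$ with $|\nabla\psi|\le1/4$ at real points, $|z_1|\le1/4$, and $0<c\le1/8$.

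(ii) For suitable inputs, Algorithm 1 guarantees

$$
\mathbb E\max_{t\le n}D(Z_t)\le CM(1+n/M^2)^\varepsilon\log^Cn.
$$

### 5.2 Main Guarantee

**Theorem 5.6 (Instance-Optimal Rate).** Suppose Assumption 3.1 holds, and let $k\ge1$. There is $C$, depending only on the game and $k$, such that for every convex target and every $n$,

$$
\frac{\Gamma_k(n)}{40}\le1+W_n\le C\,n^{3/k}\,\Gamma_k(n).
$$

*Proof Sketch.* Work inside one ellipsoid of $\Lambda$ and start with a quadratic regularizer. The dual vectors where its drift is too large form a semialgebraic set, which we cover by charts. A chart whose Hessian is not much smaller than the previous one gives a certificate. Otherwise a regularized Hessian determinant drops by a large factor. We then add the chart's conjugate to the regularizer and repeat. The determinant bounds the depth of this recursion. A self-concordant barrier joins the local regularizers, and Taylor approximation makes the certificates polynomial. Details are in Appendices A.4 and A.5. ∎

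**Corollary 5.7 (Exponent and Gap).** Suppose also that $\Lambda$ is semialgebraic and the target is approachable.

1. The limit $\rho=\lim_n\log(1+W_n)/\log n$ exists.
2. For each $k$, $\Gamma_k(n)=\Theta(n^{\rho_k})$ for a rational $\rho_k$, and $\rho_k\le\rho\le\rho_k+3/k$. If the instance is defined over $\mathbb Q$, then $\rho_k$ is computable.
3. Either $W_n=\Theta(\sqrt n)$ or $\rho<1/2$.

### 5.3 Slow Approachability in Finite Games

In a finite game, half-spaces alone decide slowness. For $\lambda\in\Lambda$, let $x_\lambda$ be the matrix with entries $\langle\lambda,g\rangle$, and let $x_\lambda^2$ be its entrywise square. With $\operatorname{val}$ the value for the minimizing row player, define

$$
\gamma(\theta)=\max_{\lambda\in\Lambda}\operatorname{val}(x_\lambda+\theta x_\lambda^2).
$$

Let $W_n(\lambda)$ be the minimax violation when $\Lambda$ is replaced by the segment $[0,\lambda]$, which describes one half-space.

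**Theorem 5.8 (Half-Space Criterion).** Consider a finite game and any approachable convex target.

1. The following are equivalent: $V_n=\Theta(\sqrt n)$; $W_n=\Theta(\sqrt n)$; and $\liminf_{\theta\downarrow0}\gamma(\theta)/\theta>0$.
2. If $\sup_{\lambda\in\Lambda}W_n(\lambda)=O(n^\beta)$ with $0\le\beta\le1/2$, then $W_n=O(n^{1/(3-2\beta)})$.

## 6 A Worked Example

We use a quadratic certificate to show that Theorem 5.8(2) is sharp. Fix an integer $j\ge2$. Payoffs are $(f,h)/2$, their sum is $(X,Y)$, and $\Lambda=\operatorname{conv}\{0,(1,1),(1,-1)\}$. Thus $D=(X+|Y|)^+$.

The rows are $0^+,0^-,1,\dots,j-1,*$. For a mixed row $p$, put $p_0=p_{0^+}+p_{0^-}$. We specify each column by the expectation of $x_s=f+sh$:

$$
p_r-2sp_{r-1}+sp_*\quad(1\le r<j),\qquad\qquad \pm s(p_{0^+}-p_{0^-})-sp_{j-1}+sp_*.
$$

**Half-spaces.** For $s\le0$, row $*$ never incurs a violation. For $0<s\le1$, take $p_r=s^r/S$ with $S=\sum_{r<j}s^r$, split $p_0$ equally, and set $p_*=0$. Column $r$ has mean $-s^r/S$ and second moment at most $5s^r/S$. The last two columns have mean $-s^j/S$ and second moment at most $2s^2/S$. Hence, for $\theta\le1/5$,

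$$
\operatorname{val}(x_s+\theta x_s^2)\le(2\theta s^2-s^j)^+.
$$

This is $0$ for $j=2$ and at most $(2\theta)^{j/(j-2)}$ otherwise. Applying Lemma 5.1 with $\Lambda'=\{\lambda\}$ gives $\sup_\lambda W_n(\lambda)=O(n^\beta)$, where $\beta=(j-2)/(2j-2)$.

**The full target.** Let $w=n^{-1/(2j-1)}$, $\kappa=4(7w)^j$ and $s\in[w,3w]$, with $n$ large. Suppose some $p$ makes every column of $x_s+\kappa h^2$ at most $w^j$. Then $p_r\le6wp_{r-1}+w^j$, so $p_r\le(7w)^r$ and $p_0+p_*\ge1/2$. The average of the last two columns is then at least $\kappa/2-3w(7w)^{j-1}>w^j$, a contradiction.

Take $\Psi=X+2wY+2\kappa Y^2$ and $M=\min\{w/(8\kappa),nw^j/2\}$. For $|Y|\le2M$, the slope $s=2w+4\kappa Y$ lies in $[w,3w]$, and the increment is $(x_s+\kappa h^2)/2$. So $\Psi$ is a certificate on the segment joining $(1,-1)$ and $(1,1)$. Lemma 5.2 and Theorem 5.8 give

$$
W_n=\Theta\big(n^{(j-1)/(2j-1)}\big)=\Theta\big(n^{1/(3-2\beta)}\big).
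$$

For $j=2$, all half-spaces have uniformly bounded violation, while the target has violation $\Theta(n^{1/3})$.

## 7 Conclusion

Local polynomial certificates determine the optimal exponent of approachability, and regularized potential strategies attain it to any accuracy. In finite games, a single family of matrix games decides whether Blackwell's rate is tight.

Theorem 5.6 does not separate bounded from logarithmic violation, and we make no claim of computational efficiency. It concerns the running violation $W_n$, which can exceed $V_n$. Whether $\rho$ is always rational for continuous action sets is a further question.

## Appendix A: Proofs

The *complexity* of a semialgebraic set bounds the number and degrees of its defining polynomials, but not their coefficients. We use these standard facts.

**(F1)** A first-order formula over the reals defines a semialgebraic set whose complexity is bounded independently of the real parameters in the formula. A positive semialgebraic function of $n$ is asymptotic to $cn^a$ with $a$ rational. Both statements are effective over $\mathbb Q$ (Basu et al., 2006).

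**(F2)** By elimination, bounded degree is preserved by arithmetic, differentiation, restriction to lines, local inversion, and composition with generically invertible maps. A real analytic function of bounded degree on a ball has a semialgebraic graph of bounded complexity.

**(F3)** In fixed dimension $m$, any $s$ polynomials of bounded degree have $O(s^m)$ sign patterns (Warren, 1968). A semialgebraic family of VC dimension $V\ge1$ admits $O(V)$ points meeting every member of probability at least $1/2$ (Haussler and Welzl, 1987).

**(F4)** Every convex body $\Lambda\subset\mathbb R^m$ has a strictly convex barrier $f$ on its interior with the following properties (Nesterov and Nemirovskii, 1994). The ellipsoid $E(\lambda,s)=\{\lambda':|\nabla^2f(\lambda)^{1/2}(\lambda'-\lambda)|\le s\}$ lies in $\Lambda$ for $s\le1$. For $s<1$ and $\lambda'\in E(\lambda,s)$,

$$
(1-s)^2\nabla^2f(\lambda)\preceq\nabla^2f(\lambda')\preceq(1-s)^{-2}\nabla^2f(\lambda).
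$$

If $\lambda_*$ minimizes $f$, then $\operatorname{osc}f=O(m\log n)$ on $\lambda_*+(1-1/n)(\Lambda-\lambda_*)$.

### A.1 Drift Bounds

*Proof of Lemma 5.1.* Increments of $\Phi$ satisfy $|\Delta|\le1$, so $e^{\theta\Delta}\le1+\theta(\Delta+\theta\Delta^2)$. Hence

$$
\exp\big(\theta[\Phi(Z_t)-\Phi(0)-t(\delta+1/n)]\big)
$$

is a supermartingale. Integrating Ville's inequality gives $\mathbb E\max_t[\Phi(Z_t)-\Phi(0)]\le n\delta+1+1/\theta$. Finally, $\max_{\Lambda'}\langle\lambda,z\rangle\le\Phi(z)-\Phi(0)+\operatorname{osc}R$. ∎

**Lemma A.1 (Stopping).** Let $S_0=0$, let the increments satisfy $|\Delta_t|\le1$, and let $\theta\le1/8$. Let $T$ be a bounded stopping time, no later than the first time $|S_t|\ge1/(8\theta)$. If $\mathbb E[\Delta_t+\theta\Delta_t^2\mid\mathcal F_{t-1}]\ge\delta\ge0$ for $t\le T$, then

$$
4\,\mathbb ES_T^+\ge\mathbb E[\delta T+|S_T|].
$$

*Proof.* Put $q(S)=S+2\theta S^2$. Before $T$, the factor $u=1+4\theta S$ lies in $[1/2,3/2]$, and $q(S+\Delta)-q(S)\ge u(\Delta+\theta\Delta^2)$. Thus $\mathbb Eq(S_T)\ge\delta\,\mathbb ET/2$. Since $|S_T|\le1/(4\theta)$, we also have $q(S_T)\le\frac32S_T^+-\frac12S_T^-$. Rearranging proves the claim. ∎

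*Proof of Lemma 5.2.* We may assume $M\ge8$. Let $S_t=\Psi(Z_t)$. Stop at time $n$, or when $|S_t|\ge M/8$, or when $|L^\top Z_t|>M$, whichever comes first. Until then Nature can maintain drift at least $M/n$.

Since $|L^\top g|\le1$, the process stays in the domain of $\Psi$. There $\nabla\Psi\in\Lambda$, so increments are at most $1$ in absolute value. Moreover,

$$
D(z)\ge\langle\lambda_0,z\rangle+|L^\top z|\ge\Psi(z)+|L^\top z|/2.
$$

In particular $D\ge\Psi^+$. Lemma A.1 gives $5\,\mathbb ED(Z_T)\ge\mathbb E[MT/n+|S_T|+D(Z_T)]$. In each stopping case the bracket is at least $M/8$. ∎

### A.2 Algebraic Functions

**Lemma A.2.** Let $f$ be holomorphic on $\mathbb B$ of degree at most $d$. For some $C=C(m,d)$:

(a) $|f|\le C\max_{B_{1/4}}|f|$ on the complex ball $|z|\le3/4$;

(b) if $f$ has no zeros, then $|\nabla f|\le C|f|$ on that ball.

*Proof.* We show that any sequence of such functions $f_l\not\equiv0$ has a subsequence which, after multiplication by constants, converges locally uniformly to a nonzero function. Both claims then follow by contradiction, using the identity theorem for (a) and Hurwitz's theorem for (b).

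Write $\sum_ia_{l,i}(z)f_l^i=0$ with $a_{l,0}\not\equiv0$. Pass to a subsequence along which the set of nonzero coefficients is fixed and each $a_{l,i}/\|a_{l,i}\|$ converges to a nonzero polynomial $a_i$. The set $U=\mathbb B\setminus\{\prod_ia_i=0\}$ is connected.

On a compact connected subset of $U$, for large $l$, we have $f_l\ne0$ and $|a_{l,i}|\asymp\|a_{l,i}\|$. The two largest terms of the equation agree within a factor $d$. So $\log|f_l|$ stays within bounded distance of at most $(d+1)^2$ numbers. By connectedness its oscillation is bounded.

Normalize $f_l$ to equal $1$ at a fixed point of $U$. The sequence is then locally bounded on $U$. The maximum principle, on small discs whose boundaries lie in $U$, extends this to $\mathbb B$. Montel's theorem completes the proof. ∎

### A.3 Proof of Lemma 5.4

We use induction on $m$, the case $m=0$ being trivial. We may take $P$ squarefree of degree exactly $d\ge1$. Below, $C$ and all degree bounds depend only on $m,d$. Only the number of charts depends on $r$.

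**Step 1: A regular direction.** Fix a real $x$ with $P(x)\ne0$. Let $\Pi(v)$ be the product of the leading coefficient and the discriminant of $t\mapsto P(x+tv)$. This polynomial is nonzero, because the homogenization of $P(x+\cdot)$ is squarefree and has degree $d$ in the homogenizing variable.

Fix a finite set $\mathcal V$ of nonzero real vectors on which no nonzero polynomial within the degree bound for $\Pi$ vanishes identically. Choose $v\in\mathcal V$ maximizing $|\Pi|$. By equivalence of norms, $\Pi$ has no zero in a complex ball of radius $1/C$ about $v$. On this ball the roots $t(v)$ are holomorphic and zero-free, so $|\nabla t|\le C|t|$ at $v$ by Lemma A.2(b). Differentiating $P(x+t(v)v)=0$ gives $|\nabla P|\le C|\partial_vP|$ at every root.

Rotate so that $v$ is the last axis, and write $x=(x',x_m)$. Then $P$ is a nonzero constant times $\prod_{i=1}^d(x_m-\omega_i(x'))$, and $|\nabla\omega_i|\le C$ at our point. Put $\omega_0=0$. We carry out the next steps for each of the finitely many directions that arise.

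**Step 2: Covering the base.** The functions $\omega_i+\omega_j-2\omega_l$ and the partial derivatives of the $\omega_i$ satisfy real polynomial equations of bounded degree. Let $P'(x')$ be the product of the lowest nonzero coefficients of these equations and the discriminant of $P$ in $x_m$. Off $\{P'=0\}$ the roots are distinct, and every branch of these functions is identically zero or zero-free.

Apply the induction hypothesis to $P'$, with a radius $r'$ chosen below. For a base chart $\psi_0$, write $x'=\nabla\psi_0(Y)$. The ball is simply connected, so the roots become holomorphic functions of $Y$. Complex conjugation permutes them at real points. Hence $s_i=(\omega_i+\omega_{\bar\imath})/2$, with $\bar\imath$ the conjugate index, is holomorphic and equals $\operatorname{Re}\omega_i$ at real points.

Discard the points $x\in B_1$ with $P(x)=0$, with $x'$ uncovered, or with $|x_m-\operatorname{Re}\omega_i|<\eta$ for some $i$. Their volume is at most $C\eta$, which suffices after rescaling $\eta$.

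For a remaining point and its regular direction, write $x'=\nabla\psi_0(Y_0)$ with $|Y_0|\le r'$. Let $s$ be the $s_i$ nearest to $x_m$ at $Y_0$. Since $s_0=0$, we have $\eta\le|x_m-s(Y_0)|\le1$. Choose $u\in\{\pm(1+r')^l:l\in\mathbb Z\}$ such that

$$
x_m-s(Y_0)=u+|u|v_0,\qquad |v_0|\le r',\qquad |u|\le|x_m-s(Y_0)|.
$$

There are $O(\log(1/\eta))$ choices of $(s,u)$ per base chart.

**Step 3: The new chart.** Let $G(Y)=\nabla_{x'}s$. Step 1 bounds the root gradients at $Y_0$. Lemma A.2(b) then gives $|G|,\|DG\|\le C$ for complex $|Y|\le1/2$. For a scalar $v$, define

$$
z=(Y-vG(Y),\,v),\qquad \psi(z)=\psi_0(Y)+v\big(s-\langle G,x'\rangle\big)+uv+\tfrac12|u|v^2.
$$

By the contraction principle, $(Y,v)$ is a holomorphic function of $z$ on a ball of radius $\varrho_0=1/C$, with $|Y|\le C|z|$. By (F2), $\psi$ has bounded degree. Using $ds=\langle G,dx'\rangle$, differentiation gives

$$
\nabla\psi(z)=(x',\ s+u+|u|v).
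$$

**Step 4: Avoiding the zeros.** The factors of $P\circ\nabla\psi$ are $(s-\omega_l)(Y)+u+|u|v$. Let $\alpha_l$ be the value of this factor at $(Y_0,v_0)$. The choice of $s$ gives $|u|\le|\alpha_l|$ and $|(s-\omega_l)(Y_0)|\le2|\alpha_l|$. By Lemma A.2(b), on $|z|<\varrho$ the factor differs from $\alpha_l$ by at most $C(\varrho+r')|\alpha_l|$. It is therefore nonzero when $r'\le\varrho$ and $\varrho$ is a small constant.

**Step 5: Verifying (1).** Work at real points, with $H=\nabla^2\psi_0(Y)$ and $A=DG=(\nabla^2_{x'}s)H$. The operator $A$ is self-adjoint for the $H$-inner product and has bounded eigenvalues. Its $H$-operator norm is therefore at most $C$.

Move along the line $z+tw$, where $w=(w',w_m)$ is a unit vector. With $b=w'+w_mG$, we have $(I-vA)\dot Y=b$ and

$$
q(t):=w^\top\nabla^2\psi\,w=\langle b,(I-vA)^{-1}b\rangle_H+|u|w_m^2.
$$

For small $\varrho_0$ this is comparable to $\|b\|_H^2+|u|w_m^2$, so $\nabla^2\psi\succ0$. Next,

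$$
\frac d{dt}\|b\|_H^2=2w_m\langle b,A\dot Y\rangle_H+\nabla^3\psi_0[b,b,\dot Y].
$$

Both $b$ and $\dot Y$ have Euclidean norm at most $C$ and $H$-norm at most $C\|b\|_H$. Polarizing (1) for $\psi_0$ bounds the right side in absolute value by $C\|b\|_H^2$. Thus $q(t)\le Cq(0)$ for real $|z|,|t|<\varrho_0/2$. Lemma A.2(a) and Cauchy's estimate give $|q'(0)|\le Cq(0)$.

Replace $\psi(z)$ by $\psi(\varrho z)/\varrho$. For a small constant $\varrho$, this satisfies (1) and Step 4 on the unit ball. Finally, choose $r'\le r\varrho/C$, so that the original point lies in $\nabla\psi(B_r)$. ∎

### A.4 Proof of Proposition 5.5

Projecting payoffs onto the span of $\Lambda$, we may assume that $\Lambda$ has nonempty interior. Suppose (i) fails for the degree bound $d$ fixed in Step 2. Constants below depend only on the game and $\varepsilon$.

**Step 1: The local problem.** Fix an ellipsoid $\lambda_0+LB_1\subseteq\Lambda$. For a payoff $g$ and $y\in B_1$, put $h=L^\top g$ and $x_y=\langle\lambda_0+Ly,g\rangle$. Then $|h|,|x_y|\le1$. Set

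$$
\delta=M/n,\qquad \tau=(1+n/M^2)^{-1},\qquad K=C_1(2/\tau)^\varepsilon,
$$

with $C_1\ge1$ chosen in Step 3, and define

$$
F(y,Q)=\inf_a\sup_b\mathbb E\Big[x_y+\frac{x_y^2}{2M}+\frac{h^\top Qh}{M}\Big].
$$

This function is semialgebraic of bounded complexity, monotone in $Q$, and $2$-Lipschitz in $y$. Also $F(y,Q+\tau I)\le F(y,Q)+\delta$.

The *core* of a chart is $\nabla\psi(B_{1/4})$. The chart *serves* a core point $y=\nabla\psi(z)$ if $F(y,\nabla^2\psi(z)/K)\le2\delta$. Let $S_\psi$ be the set of core points it does not serve.

**Step 2: A tree of charts.** The root is $|z|^2/2$. Given a chart $\psi$, let $P$ be the product of:

- the nonzero polynomials in a quantifier-free description of $S_\psi$;
- the leading coefficients and discriminants of squarefree equations for the coordinates of $(\nabla\psi)^{-1}$.

Apply Lemma 5.4 with $r=1/4$ and $\eta=n^{-m-1}$. The children of $\psi$ are the resulting charts whose cores meet $S_\psi$. The factors of $P$ have constant signs on the real gradient image of a child. That whole image therefore lies in $S_\psi$, and hence in $B_{1/4}$.

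Build the tree to depth $J=\lceil m/\varepsilon\rceil$. It has $\log^{O(1)}n$ nodes. By (F1) and (F2), their degrees are at most some $d$ that is independent of $C_1,M,n$ and the ellipsoid.

**Step 3: The determinant decreases.** Put $\pi(\psi)=\max_{B_{1/4}}\det(\nabla^2\psi+\tau I)$. We claim that every child $\tilde\psi$ of $\psi$ satisfies

$$
\pi(\tilde\psi)<(\tau/2)^\varepsilon\,\pi(\psi). \tag{3}
$$

The map $T=(\nabla\psi)^{-1}\circ\nabla\tilde\psi$ sends the real unit ball into $B_{1/4}$. By the choice of $P$, it extends holomorphically to $\mathbb B$ with bounded degree. Lemma A.2(a) gives $\|DT\|\le C$ on $B_{1/2}$. Write $\tilde Q=\nabla^2\tilde\psi(z)$ and $Q=\nabla^2\psi(T(z))$. Since $DT=Q^{-1}\tilde Q$, we obtain $\tilde Q\preceq CQ$ on $B_{1/2}$, and hence $\tilde Q+\tau I\preceq C(Q+\tau I)$.

Suppose (3) fails, and let $z_1$ attain $\pi(\tilde\psi)$. By Lemma A.2(a), there is a constant $c\le1/8$ such that for real $|z-z_1|\le2c$,

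$$
\det(\tilde Q+\tau I)\ge\tfrac12\pi(\tilde\psi)\ge\frac{C_1}{2K}\det(Q+\tau I).
$$

The eigenvalues of $(Q+\tau I)^{-1}(\tilde Q+\tau I)$ are positive and at most $C$, so each is at least $C_1/(2KC^{m-1})$. Choose $C_1$ large enough that $\frac c8(\tilde Q+\tau I)\succeq Q/K$. Since $y=\nabla\tilde\psi(z)\in S_\psi$, it follows that

$$
F(y,c\tilde Q/8)>\delta\qquad\text{for }|z-z_1|\le2c.
$$

Take the profile $\varphi(u)=(\tilde\psi(z_1+cu)-\tilde\psi(z_1))/c$. By (2), the increments of the corresponding $\Psi$ have the form $\Delta=x_y+\xi$, with $c\,h^\top\tilde Qh/(4M)\le\xi\le1/2$. Using $x_y^2\le2\Delta^2+2\xi^2$,

$$
\Delta+\frac{\Delta^2}M\ge x_y+\frac{x_y^2}{2M}+\frac\xi2.
$$

The drift therefore exceeds $\delta$, which gives (i). This contradiction proves (3).

The root has $\pi\le2^m$, and every chart has $\pi\ge\tau^m$. By (3), there is no node at depth $J$. So every point of $B_{1/4}$ is served by some node, apart from the exceptional sets of Lemma 5.4. Their total volume is at most $n^{-m-1}\log^{O(1)}n$.

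**Step 4: The local regularizer.** For large $n$ and each $y\in B_{1/8}$, at least half of the shifts $\zeta\in B_{1/n}$ make $y+\zeta$ served. The served set is described by $\log^{O(1)}n$ polynomials of bounded degree. By (F3), its translates have VC dimension at most $\log^{O(1)}n$. Hence there is a set $\mathcal Z\subset B_{1/n}$ of size $\log^{O(1)}n$ containing such a shift for every $y\in B_{1/8}$.

Let $\psi^*(y)=\max_{|z|\le1/2}\{\langle y,z\rangle-\psi(z)\}$ and $N=2KM$. Define

$$
R_{\rm loc}(y)=N\sum_{\zeta\in\mathcal Z}\sum_\psi\psi^*(y+\zeta).
$$

This function is convex. On $B_1$ it satisfies $0\le R_{\rm loc}\le H$, where $H=KM\log^{O(1)}n\ge1$ does not depend on the ellipsoid.

At a core point $y=\nabla\psi(z)$, the function $\psi^*$ is differentiable with gradient $z$. Testing its maximum at $z+h/N$ and using (2) gives, for every $v$,

$$
N\big[\psi^*(y+v)-\psi^*(y)-\langle z,v\rangle\big]\ge\langle v,h\rangle-\frac{h^\top\nabla^2\psi(z)h}N. \tag{4}
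$$

**Step 5: Joining the regularizers.** Take $f$ from (F4), and let $\Lambda'=\lambda_*+(1-1/n)(\Lambda-\lambda_*)$. Choose a maximal family of points $\lambda_i\in\Lambda'$ with disjoint ellipsoids $E(\lambda_i,1/32)$. By (F4), the ellipsoids $E(\lambda_i,1/8)$ cover $\Lambda'$. By volume comparison, each point lies in at most $N_0=N_0(m)$ of the ellipsoids $E(\lambda_i,1/2)$.

Put $y_i=\nabla^2f(\lambda_i)^{1/2}(\lambda-\lambda_i)$, and let $R_i$ be the local regularizer for $E(\lambda_i,1)$. Define

$$
\chi_i=\big(R_i(y_i)+H-16H|y_i|^2\big)^+\ \text{ on }|y_i|\le\tfrac12,\qquad R=128H(N_0+1)f+\sum_i\chi_i.
$$

Each $\chi_i$ vanishes near $|y_i|=1/2$, and we extend it by zero. On $|y_i|\le1/2$, both $\chi_i+16H|y_i|^2$ and $128Hf-16H|y_i|^2$ are convex. Thus $R$ is locally convex, and hence convex. On $|y_i|<1/4$ the positive part is inactive, so there

$$
R-R_i(y_i)-16H|y_i|^2\ \text{ is convex}. \tag{5}
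$$

Also $\operatorname{osc}R=O(H\log n)$ on $\Lambda'$.

**Step 6: Bounding the drift.** Let $\lambda$ attain $\Phi(Z)$, and choose $i$ with $y=y_i(\lambda)\in B_{1/8}$. Choose a shift $\zeta$ and a chart serving $y+\zeta$, with Hessian $Q$ at the corresponding point. The increment of $\Phi$ is $\Delta=x_y+\xi$, where

$$
\xi=\max_{\lambda'\in\Lambda'}\big\{\langle\lambda'-\lambda,Z+g\rangle-R(\lambda')+R(\lambda)\big\}\in[0,2].
$$

Write $v=y_i(\lambda')-y$. For $|v|\le1/10$, optimality of $\lambda$ and (5) bound the expression in braces by $\langle v,h\rangle-16H|v|^2$ minus the left side of (4) at $y+\zeta$. This is negative at $|v|=1/10$. By concavity, the maximum is attained within that radius. Now (4) gives $\xi\le h^\top Qh/(2KM)$. Therefore

$$
\Delta+\frac{\Delta^2}{4M}\le x_y+\frac{x_y^2}{2M}+2\xi,\qquad\text{so}\qquad \mathcal D_{1/(4M)}\Phi(Z)\le F(y,Q/K)\le2\delta+\frac2n.
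$$

For $t\le n$ we have $D(Z_t)\le\max_{\Lambda'}\langle\lambda,Z_t\rangle+2$. Lemma 5.1 now gives violation $O(H\log n+M)$, which is (ii). ∎

### A.5 Proofs of Theorem 5.6 and Corollary 5.7

*Proof of Theorem 5.6.* The lower bound is Lemma 5.2. For the upper bound we may take $n$ large, since $W_n\le n$. Apply Proposition 5.5 with $\varepsilon=1/(2k)$ and $M=8n^{2/k}\Gamma_k(n)$. Alternative (ii) gives the claim, so it remains to exclude (i).

Given the certificate in (i), put $r=n^{-2/k}/2$ and $M'=rM=4\Gamma_k(n)$. At size $M'$, the profile $\varphi(ru)/r$ defines the same function $\Psi$ on a smaller domain. There

$$
\mathcal D_{1/M'}\Psi\ge\mathcal D_{1/M}\Psi>\frac{M'}n+\frac1n.
$$

Replace this profile by its Taylor polynomial of degree $k$ at $0$. By Lemma A.2(a) and Cauchy's estimates, its gradient on $B_2$ changes by $O(r^k)=O(n^{-2})$. The increments and the drift also change by $O(n^{-2})$, and the gradient norm stays below $1/2$. We obtain a polynomial certificate of size $4\Gamma_k(n)$, a contradiction. ∎

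*Proof of Corollary 5.7.* As a function of real $n$, $\Gamma_k(n)$ is defined by a first-order formula. Parts 1 and 2 follow from (F1) and Theorem 5.6.

For part 3, apply Proposition 5.5 with $\varepsilon=1/4$. By (F2), the profiles in (i) are semialgebraic of complexity at most some $d_0$. Let $\Gamma(n)$ be the supremum of $1$ and the sizes of certificates with profiles of complexity at most $d_0$. This is again first-order definable, so $\Gamma(n)=\Theta(n^a)$ for some $a$. Lemma 5.2 and $W_n=O(\sqrt n)$ give $a\le1/2$.

If $a=1/2$, then $W_n=\Theta(\sqrt n)$. Otherwise take $M=2\Gamma(n)$. Alternative (i) is impossible, and (ii) gives $\rho\le a+(1-2a)/4<1/2$. ∎

### A.6 Proof of Theorem 5.8

**Step 1: An upper bound.** Let $g_1,\dots,g_N$ be the entries of the payoff matrix. For $0<\theta\le1/32$ and $0<\delta\le1$, we claim that

$$
W_n\le\frac{2N}{\sqrt{\theta\delta}}+n\big(\gamma(8\theta)+6\delta\big)+\frac1\theta+1. \tag{6}
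$$

Define $q$ by $q(0)=q'(0)=0$ and $q''(x)=1/(\theta x^2+\delta)$. Take $\Lambda'=\Lambda$ and $R(\lambda)=\sum_eq(\langle\lambda,g_e\rangle)$. Since $|q'|\le2/\sqrt{\theta\delta}$, the first term of (6) bounds $\operatorname{osc}R$.

Let $\lambda$ attain $\Phi(z)$, and put $x=\langle\lambda,g_e\rangle$ and $v=\theta x^2+\delta$. Keeping only the $e$-th term of the Bregman divergence of $R$, the increment under $g_e$ satisfies

$$
0\le\Delta-x\le\sup_y\big\{y-[q(x+y)-q(x)-q'(x)y]\big\}.
$$

For $0\le y\le4v$ we have $\theta(x+y)^2+\delta\le2v+32\theta v^2\le4v$. Hence $q'(x+4v)-q'(x)\ge1$, and the supremum is at most $4v$. It follows that $\Delta+\theta\Delta^2\le x+8\theta x^2+6\delta$. Lemma 5.1 gives (6).

**Step 2: Lower bounds.** Let $\theta\le1/8$, let $\lambda$ attain $\gamma(\theta)$, and put $S_t=\langle\lambda,Z_t\rangle$. Nature maintains drift at least $\gamma(\theta)$ until the time $T$ at which $t=n$ or $|S_t|\ge1/(8\theta)$. By Lemma A.1,

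$$
\mathbb ES_T^+\ge\tfrac14\min\{n\gamma(\theta),\,1/(8\theta)\}. \tag{7}
$$

The right side is therefore a lower bound on $W_n(\lambda)$.

Now take $\theta=1/(4\sqrt n)$ with $n\ge4$. We have $\operatorname{val}(x_\lambda)\ge\gamma(\theta)-\theta\ge-\theta$. So after $T$, Nature can limit the expected decrease of $S$ to $n\theta=1/(16\theta)$. This gives $\mathbb E[S_n^+\mid\mathcal F_T]\ge S_T^+/2$, and hence

$$
V_n\ge\tfrac18\min\big\{n\gamma(1/(4\sqrt n)),\ \sqrt n/2\big\}. \tag{8}
$$

**Step 3: Part 1.** If $\liminf\gamma(\theta)/\theta>0$, then (8) and $V_n\le W_n=O(\sqrt n)$ show that both are $\Theta(\sqrt n)$.

Otherwise, for each $\epsilon\in(0,1)$ there are arbitrarily small $\theta$ with $\gamma(8\theta)\le\epsilon\theta$. Use (6) with $\delta=\epsilon\theta$ and $n=\lceil\epsilon^{-3/2}\theta^{-2}\rceil$. This gives $V_n\le W_n=O(\epsilon^{1/4}\sqrt n)$, so neither is $\Theta(\sqrt n)$.

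**Step 4: Part 2.** Suppose $W_l(\lambda)\le Cl^\beta$ for all $l$ and $\lambda$, with $C\ge1$. Put

$$
l=\lceil n^{2/(3-2\beta)}\rceil,\qquad \theta=\frac1{512\,Cl^\beta},\qquad \delta=l^{\beta-1}.
$$

Applying (7) with horizon $l$ and parameter $8\theta$ gives $\gamma(8\theta)\le4C\delta$. Then (6) yields

$$
W_n=O\big(\sqrt l+nl^{\beta-1}\big)=O\big(n^{1/(3-2\beta)}\big).\qquad∎
$$
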